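# A Short Proof of Dafermos's Theorem on Strongly Monotone Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

*We study traffic equilibrium with fixed demands when the link costs are continuously differentiable and strongly monotone, with a Jacobian that need not be symmetric. Dafermos showed that there is exactly one equilibrium load pattern and that, for step sizes in an explicit interval, her iteration converges to it with a geometric error bound. We derive this theorem, with the original constants, from one inequality obtained by completing one square. No theorem on projections or fixed points is invoked. A three-link example shows that neither the rate nor the interval can be improved in general.*

## THE MODEL

Take a network with $n$ links and finitely many paths, in which each origin-destination pair has a fixed demand and is joined by at least one path. The link load patterns that meet the demands form a nonempty compact convex set $\kappa\subset R^n$, since $\kappa$ is a linear image of a product of simplices. Nothing else about the network will be used. We leave aside the trivial case in which $\kappa$ is a single point.

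The link costs are given by a continuously differentiable map $c:\kappa\to R^n$ with Jacobian $J(f)$. Following SMITH [11] and DAFERMOS [1], we call $\bar f\in\kappa$ *user-optimized*, or an *equilibrium*, if

$$c(\bar f)\cdot(f-\bar f)\ge 0\qquad\text{for all } f\in\kappa. \tag{1}$$

The costs are assumed to be strongly monotone. That is, for some $\alpha>0$,

$$(c(x)-c(y))\cdot(x-y)\ge\alpha|x-y|^2\qquad\text{for all } x,y\in\kappa. \tag{2}$$

Under these hypotheses, Theorem 2 of [1] gives existence and uniqueness of the equilibrium, a convergent iteration and an error estimate.

The simplest earlier proof known to us is the textbook one, which goes back to ZARANTONELLO [12], LIONS AND STAMPACCHIA [6] and SIBONY [10]. See [3, Section 12.1], or [4, Section 2] and [5, Section 2.1] for brief accounts. It factors the iteration into an unconstrained step and a projection onto $\kappa$. Written out under the present hypotheses, it has five parts:

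1. The projection exists, is unique, and is characterized by a variational inequality.
2. The projection is nonexpansive.
3. The bound on the Jacobian gives a Lipschitz bound on $c$, by the mean value inequality for vector-valued maps.
4. The unconstrained step is a contraction.
5. Banach's theorem gives a fixed point and the error estimate.

We do not factor the iteration. Parts 2, 3 and 4 are replaced by one computation, Lemma 1, which needs only the mean value theorem for a real function of one variable. The same lemma makes the uniqueness and sufficiency arguments in part 1 unnecessary. In place of part 5 we take the minimum of a continuous function on $\kappa$.

The gain is one of economy, and the underlying principle is still contraction. A reader who takes the projection theorems, the mean value inequality and Banach's theorem for granted will find the textbook proof equally brief. Ours is brief with nothing of this kind taken for granted.

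The individual devices are known. Adding two variational inequalities is also the first step of the contraction proof in [1]. Expanding a squared distance and absorbing a cross term into a square is standard for proximal methods (e.g. [7]), and certificates of this form are studied systematically in [9]. Minimizing the displacement is the usual proof of EDELSTEIN's theorem [2] on compact spaces. Inequality (12) below is a case of the one used by PALAIS [8]. These last two devices would also shorten part 5 of the textbook proof, so the saving particular to our arrangement lies in parts 1–4.

The next section contains the whole proof. We then record its consequences for the algorithm and close with an example.

## EXISTENCE, UNIQUENESS AND APPROXIMATION OF THE EQUILIBRIUM

Let $G$ be any symmetric positive definite matrix, let $\mu$ be its largest eigenvalue, and put $\|u\|=(u\cdot Gu)^{1/2}$. Thus $\|u\|^2\le\mu|u|^2$. Let $\nu$ be any number such that

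$$(J(f)u)\cdot G^{-1}(J(f)u)\le\nu|u|^2\qquad\text{for all } f\in\kappa,\ u\in R^n. \tag{3}$$

The constant used in [1] is the least such $\nu$. By (2), $c$ is not constant, so $\nu>0$. Fix $\rho$ with

$$0<\rho<2\alpha/\nu, \tag{4}$$

and set

$$\lambda=\bigl[1-\rho(2\alpha-\nu\rho)/\mu\bigr]^{1/2}. \tag{5}$$

The iteration of [1] replaces $x\in\kappa$ by the minimizer over $\kappa$ of

$$Q_x(f)=\tfrac12 f\cdot Gf+(\rho c(x)-Gx)\cdot f. \tag{6}$$

Call $x'\in\kappa$ a *successor* of $x\in\kappa$ if

$$[G(x'-x)+\rho c(x)]\cdot(f-x')\ge0\qquad\text{for all } f\in\kappa. \tag{7}$$

By compactness, $Q_x$ has a minimizer $x'$ on $\kappa$. Every such minimizer is a successor of $x$, because the left side of (7) is the derivative at $t=0$ of $Q_x(x'+t(f-x'))$, $0\le t\le1$. Also, putting $x'=x$ turns (7) into (1). Hence *the equilibria are exactly the patterns that succeed themselves*.

**LEMMA 1.** *Under* (2)–(4), *we have* $0\le\lambda<1$, *and any successors* $x',y'$ *of* $x,y\in\kappa$ *satisfy*

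$$\|x'-y'\|\le\lambda\|x-y\|. \tag{8}$$

*Proof.* Put

$$u=x-y,\qquad v=x'-y',\qquad w=u-v,\qquad d=c(x)-c(y).$$

Take $f=y'$ in (7), take $f=x'$ in the corresponding inequality for $y'$, and add. This gives $v\cdot Gw\ge\rho\,v\cdot d$. The mean value theorem for the real function $t\mapsto w\cdot c(y+tu)$ on $[0,1]$ gives $w\cdot d=w\cdot Ju$, where $J$ is the Jacobian at some point between $y$ and $x$. Since $v=u-w$, we obtain

$$v\cdot Gw\ \ge\ \rho\,u\cdot d-\rho\,w\cdot Ju. \tag{9}$$

Now expand $\|u\|^2=\|v+w\|^2$, insert (9), complete the square in $w$, and apply (2) and (3):

$$\begin{aligned}
\|u\|^2-\|v\|^2&=2\,v\cdot Gw+\|w\|^2\\
&\ge 2\rho\,u\cdot d-2\rho\,w\cdot Ju+\|w\|^2\\
&=2\rho\,u\cdot d-\rho^2(Ju)\cdot G^{-1}(Ju)+\|w-\rho G^{-1}Ju\|^2\\
&\ge\rho(2\alpha-\nu\rho)\,|u|^2\ \ge\ \frac{\rho(2\alpha-\nu\rho)}{\mu}\,\|u\|^2 .
\end{aligned} \tag{10}$$

The bracket in (5) is less than 1 by (4), and it is nonnegative by (10) applied to any pair $x\ne y$. Thus $0\le\lambda<1$, and (10) reads $\|v\|^2\le\lambda^2\|u\|^2$. ∎

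All the assertions of Dafermos's theorem now follow.

**THEOREM 1** (Dafermos [1, Theorem 2]). *Let $c$ be continuously differentiable and satisfy* (2) *on the compact convex set $\kappa$. Let $G$ be symmetric positive definite, and let $\nu,\rho,\lambda$ be as in* (3)–(5). *Then each $Q_x$ has exactly one minimizer $T_\rho x$ on $\kappa$, and there is exactly one equilibrium $\bar f$. For every $f^0\in\kappa$ and $m\ge1$,*

$$\|T_\rho^mf^0-\bar f\|\ \le\ \lambda^m\|f^0-\bar f\|\ \le\ \frac{\lambda^m}{1-\lambda}\,\|T_\rho f^0-f^0\|. \tag{11}$$

*In particular, $T_\rho^mf^0\to\bar f$ as $m\to\infty$.*

*Proof.* By (8) with $y=x$, each $x$ has only one successor. Hence $Q_x$ has only one minimizer $Tx=T_\rho x$, and the equilibria are the fixed points of $T$.

By (8), $T$ is continuous, so $\|Tf-f\|$ attains its least value on $\kappa$ at some $\bar f$. Then

$$\|T\bar f-\bar f\|\le\|T(T\bar f)-T\bar f\|\le\lambda\|T\bar f-\bar f\|.$$

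Since $\lambda<1$, this forces $T\bar f=\bar f$, so $\bar f$ is an equilibrium.

For any $f\in\kappa$, the triangle inequality and (8) give $\|f-\bar f\|\le\|f-Tf\|+\lambda\|f-\bar f\|$, that is,

$$(1-\lambda)\|f-\bar f\|\le\|Tf-f\|. \tag{12}$$

If $f$ is an equilibrium, the right side vanishes, so $f=\bar f$. Finally, the first inequality in (11) is (8) used $m$ times, and the second is (12). ∎

## THE ALGORITHM

Under the hypotheses of Theorem 1, the algorithm of [1] starts from any $f^0\in\kappa$ and repeats the following step.

*Step $i$* $(i=1,2,\dots)$. Let $f^i$ be the minimizer over $\kappa$ of the quadratic function (6) with $x=f^{i-1}$.

Applying (11) with $f^i$ as the starting pattern gives

$$\|f^k-\bar f\|\le\frac{\lambda^{k-i}}{1-\lambda}\,\|f^{i+1}-f^i\|,\qquad 0\le i<k. \tag{13}$$

The case $k=i$ is (12). The constant (5) is least at $\rho=\alpha/\nu$, where $\lambda=[1-\alpha^2/(\mu\nu)]^{1/2}$. This recovers the remaining estimates (41)–(43) of [1].

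## EXAMPLE

To see that nothing has been given away in (10), we realize on a network the familiar worst case of a scaled rotation (compare [9, Section 2.3]). Three parallel links carry a total demand of 3. With indices taken modulo 3, their costs are

$$c_i(f)=3+f_i+f_{i+1}-f_{i+2}. \tag{14}$$

On $\kappa$ this equals $2(f_i+f_{i+1})$, so each link is delayed by its own traffic and by that of one neighbor.

Put $e=(1,1,1)$. Since $c(e)=4e$, the pattern $e$ is the equilibrium. The Jacobian is the constant matrix

$$J=\begin{bmatrix}1&1&-1\\-1&1&1\\1&-1&1\end{bmatrix},$$

which satisfies $J+J^T=2I$, $J^Te=e$ and $J^TJ=4I-ee^T$. With $G=I$ we may therefore take $\alpha=\mu=1$ and $\nu=4$. Condition (4) becomes $0<\rho<\frac12$, and $\lambda^2=1-2\rho+4\rho^2$.

Let $0<\rho\le\frac12$, and let $x=e+u$ with $e\cdot u=0$ and $|u|\le1$. The vector $u'=u-\rho Ju$ satisfies $e\cdot u'=0$ and $|u'|=\lambda|u|\le1$, so $x'=e+u'$ lies in $\kappa$. The gradient of $Q_x$ at $x'$ is $x'-x+\rho c(x)=4\rho e$, which is orthogonal to all differences of feasible patterns. Hence $Q_x(f)-Q_x(x')=\frac12|f-x'|^2$ on $\kappa$, and $T_\rho x=x'$. By induction,

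$$|T_\rho^m x-e|=\lambda^m|x-e|. \tag{15}$$

On this network, then, the rate $\lambda$ is attained for every admissible $\rho$. At the endpoint $\rho=2\alpha/\nu=\frac12$ we have $\lambda=1$, and for $u\ne0$ the iterates stay at a fixed positive distance from the equilibrium.

## APPENDIX

We explain why Lemma 1 applies the mean value theorem to a single component of $c$. Appendix II of [1] asserts, in our notation, that

$$d\cdot G^{-1}d=(Ju)\cdot G^{-1}(Ju)$$

with $J$ evaluated at some intermediate point. This identity can fail. Take two parallel links with unit demand, $G=I$, and $c(f)=(\cos f_2,\sin f_2)$. Condition (2) holds with $\alpha=\frac12$, because $\sin t+\cos t\ge1$ on $[0,1]$. For $x=(0,1)$ and $y=(1,0)$, the left side is $2-2\cos1<1$, whereas the right side is 1 at every point of the segment.

The theorem of [1] is unaffected, since its proof needs only the bound $d\cdot G^{-1}d\le\nu|u|^2$, which the mean value inequality supplies. The proof of Lemma 1 does without this bound.
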